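\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
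\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Model-free episodic reinforcement learning in continuous time:\\ minimax regret and pink-noise exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study episodic reinforcement learning in continuous time when no model of the dynamics is available. The system may be nonlinear, path-dependent and partially observed. The structural requirement is that a bounded action enters affinely through the channel of the Brownian noise. The agent competes with a finite class $\Pi$ of policies whose actions are as regular in time as Brownian motion, such as Lipschitz feedbacks. We construct a random open-loop exploration signal, the same for all such systems, from which one episode estimates the cost of every such policy with bias $\eps$ and magnitude $\eps^{-o(1)}$. Hence an $\eps$-optimal member of $\Pi$ can be found from $\eps^{-2-o(1)}\ln|\Pi|$ episodes, which is essentially the rate of supervised learning. A phased algorithm has regret $N^{2/3+o(1)}(\ln|\Pi|)^{1/3}$ over $N$ episodes, even if the system changes arbitrarily between episodes. We prove that these exponents are optimal, already for fully observed time-varying linear systems of high dimension, and we determine the optimal exponents for rougher policies. We also show that open-loop exploration can evaluate policies at the optimal rate only if its power spectrum is that of pink noise, up to subpolynomial factors. White noise and Ornstein--Uhlenbeck noise need at least order $\eps^{-4}$ episodes.

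\medskip
\noindent\textbf{Key words.} Continuous-time reinforcement learning, agnostic policy learning, off-policy evaluation, minimax regret, pink noise, iterated It\^o integrals

\medskip
\noindent\textbf{AMS subject classifications.} 93E35, 68Q32, 62C20, 60H05

\section{Introduction}

An agent in reinforcement learning (RL) must decide how much to explore, and how. In continuous time, regret guarantees have mostly been obtained by fitting a model. Szpruch, Treetanthiploet and Zhang \cite{STZ} consider linear dynamics with unknown coefficients and convex costs. They alternate an exploration policy, which identifies the coefficients, with greedy policies. Over $N$ episodes their regret is, up to logarithms, of order $N^{2/3}$ in general and of order $\sqrt N$ for smooth or entropy-regularised costs. They name two obstacles to going beyond the linear-quadratic theory: the stability analysis of Hamilton--Jacobi--Bellman (HJB) equations, and the design of exploration for nonlinear problems.

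Here we determine the trade-off between exploration and exploitation when there is no model to fit. The agent is given a class of policies, for instance neural networks or the optimal feedbacks of a family of models that may all be wrong. It has to perform almost as well as the best of them. We show that a single exploration policy does this for a very large class of systems, at the optimal rate, and without any HJB equation. We first describe these systems.

\subsection{Control problems with noisy actuation}\label{sec:problem}

After a change of time we take the horizon to be one. The state $S$ has a possibly random initial value and satisfies
\begin{equation}\label{eq:sde}
\mathrm{d}S_t=b_t\dd t+\sigma_t\,(\Gamma_t\alpha_t\dd t+\mathrm{d}W_t),\qquad t\in[0,1].
\end{equation}
Here $W$ is a Brownian motion of any finite dimension, and $b,\sigma,\Gamma$ are unknown non-anticipative functionals of $S$. The control $\alpha$ takes values in a Borel set $\bA\subset\R^p$. The agent observes a continuous process $X$, which may consist of all, some or none of the coordinates of $S$.

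A \emph{policy} is a Borel map $\psi(t,x)\in\bA$ of a time $t$ and an observation path $x$ that depends only on $x|_{[0,t]}$. Its action path and its cost are
\begin{equation}\label{eq:cost}
a^\psi_t\coloneqq\psi(t,X),\qquad \ell(\psi)\coloneqq G+\int_0^1f(t,X_t,a^\psi_t)\dd t .
\end{equation}
The Borel function $f$ is known. The term $G$ is an unknown functional of the path of $S$, and its value is revealed at the end of the episode. We write $\theta$ for the unknown environment, and $J(\psi;\theta)$ for the mean of $\ell(\psi)$ when $\psi$ controls the system. The symbols $\Prb$ and $\E$ refer to the \emph{uncontrolled} system, in which $\alpha\equiv0$. Formal definitions are in Section \ref{sec:framework}.

Fix $L\ge1$ and $r\in(0,1/2]$. The first condition concerns the environment, and the second concerns the policies with which the agent competes.

\begin{Assumption}\label{H:env}
We have $[-1,1]^p\subset\bA\subset[-L,L]^p$, and the operator norm of $\Gamma_t$ is at most $L$. There is a random variable $\Xi$ with $\E[e^{\Xi/L}]\le2$ such that $|\ell(\psi)|\le\Xi$ for every policy $\psi$.
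\end{Assumption}

\begin{Assumption}\label{H:pol}
For all $0\le s<t\le1$, the policy $\psi$ satisfies
\[
\E\exp\bigg(\frac{|a^\psi_t-a^\psi_s|^{1/r}}{L(t-s)}\bigg)\le2 .
\]
\end{Assumption}

\begin{Remark}\label{rmk:scope}
Suppose that $X=S$ starts from a fixed point, $b$ has linear growth, and $\sigma,\Gamma$ are bounded. Then $\sup_t|X_t|$ and $|X_t-X_s|/\sqrt{t-s}$ are uniformly sub-Gaussian. For a suitable $L$, (H.\ref{H:env}) therefore holds for running and terminal costs of quadratic growth. Likewise (H.\ref{H:pol}) holds for every feedback $\psi(t,X_t)$ with
\[
|\psi(t,x)-\psi(s,y)|\le C\big(|x-y|+(1+|x|)|t-s|^{1/2}\big)^{2r}.
\]
Thus $r=1/2$ is the case of Lipschitz feedbacks, and it is our main case.

A compact convex action set that is not a point can be brought to the form in (H.\ref{H:env}) by choosing affine coordinates on its affine hull. The models of \cite{STZ} with a compact action set, on which the action penalty is bounded, are then included with $\sigma=I$. This covers their entropy-regularised models. More generally, for relaxed controls on finitely many actions the drift is automatically affine in the control. The matrix $\sigma$ may be degenerate, as in a mechanical system driven by a noisy force. No continuity of the coefficients and no convexity of the cost is required.
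\end{Remark}

\subsection{Pink-noise exploration and our contributions}

We give an informal account here. Section \ref{sec:results} contains the exact statements.

\paragraph{Episodic learning and performance measure.}
The agent acts for $N$ episodes in environments $\theta_1,\dots,\theta_N$, which need not be related to each other. Its regret is its expected total cost minus that of the best fixed policy in a finite class $\Pi$. Interesting classes are exponentially large, so a useful bound should depend on $\ln|\Pi|$ rather than on $|\Pi|$. Each exploration episode must therefore be informative about all policies at once.

\paragraph{The curse of horizon.}
If the agent could see $\Gamma$ and $W$, Girsanov's formula would convert an episode under one policy into an episode under any other. It sees neither. The usual model-free substitute is to randomise the actions and reweight, and in continuous time this is very expensive.

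\begin{Example}
Suppose that the action is drawn at random from two values on each time step of length $h$. A given two-valued policy agrees with all the draws with probability $2^{-1/h}$, so its importance weight has second moment $2^{1/h}$. Holding a Lipschitz feedback constant over such steps changes its action by order $h^{1/2}$. The natural step for accuracy $\eps$ is thus $h=\eps^2$, and the cost of reweighting is exponential in $\eps^{-2}$.

Without noise there is no remedy. Let $\mathrm{d}X_t=\alpha_t\dd t$ with $X_0=0$, and let $\Pi$ consist of distinct constant actions. Let $f=0$ and $G=-\one\{X_1=a^\star\}$ for an unknown $a^\star\in\Pi$. Finding $a^\star$ takes order $|\Pi|$ episodes.
\end{Example}

\paragraph{One exploration policy for all systems.}
The noise in \eqref{eq:sde} helps even though it is not observed. It makes the unknown Girsanov density close to a polynomial of low degree in the action path. We show that such a polynomial can be read off, at any regular path, from its response to a random superposition of square waves at all dyadic frequencies.

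\begin{itemize}
\item For $r=1/2$, one episode under this signal gives an estimate of $J(\psi;\theta)$ for every $\psi$, with bias at most $\eps$ and magnitude $\eps^{-o(1)}$ (Theorem \ref{thm:estimator}). The signal depends on neither the environment nor the policy class. Hence $\eps^{-2-o(1)}\ln|\Pi|$ episodes suffice to evaluate all of $\Pi$ (Theorem \ref{thm:pac}).
\item Every open-loop exploration that attains this rate has power at least $\eps^{o(1)}/k$ at each frequency $k$ up to order $\eps^{-2}$ (Theorem \ref{thm:pink}). A bounded signal cannot exceed $1/k$ on average over an octave. In this sense pink noise is necessary.
\end{itemize}

\paragraph{Regret and its optimality.}
We insert one exploration episode into each cycle and choose the other policies by exponential weights.

\begin{itemize}
\item The regret is at most $N(\ln|\Pi|/N)^{\frac r{1+r}-o(1)}$ for every sequence of environments (Theorem \ref{thm:regret}). For Lipschitz feedbacks this is $N^{2/3+o(1)}(\ln|\Pi|)^{1/3}$. The dimension of the state enters only through $L$.
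\item For every $r\in(0,1/2]$, the exponents of the regret and of the sample size are optimal (Theorem \ref{thm:lower}). For $r=1/2$ the regret lower bound holds for a fixed, fully observed linear system of high dimension with quadratic action cost. So smoothness and strong convexity of the action cost, which give $\sqrt N$ in \cite{STZ}, do not do so without a model of fixed dimension.
\item The factor $\eps^{-o(1)}$ in the sample size cannot be replaced by a power of $\ln(1/\eps)$ (Proposition \ref{prop:subpoly}).
\end{itemize}

\subsection{Related works}

Regret bounds for episodic RL with linear diffusions are proved in \cite{BGHZ,GHZ,STZ}. Blanchet, Hao and Xu \cite{BHX} obtain nearly logarithmic regret, uniformly in the time step, for drifts that are linear in finitely many unknown parameters, under regularity and exploration conditions. These rates are faster than ours, but they need a correctly specified model. Nonparametric drift estimation is used in \cite{CS} for impulse control of scalar diffusions.

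Model-free methods for diffusions are developed in \cite{WZZ,JZ}. Regret guarantees appear in \cite{TZ} and, with rate $N^{3/4}$ for a class of scalar linear-quadratic problems, in \cite{HJZ}. The closest work in spirit is that of Mou \cite{Mou25,Mou26}, who shows that ellipticity makes value function approximation behave like supervised learning. That theory concerns a fixed, fully observed Markov diffusion with uniformly elliptic noise and regular coefficients. Its bounds contain the errors made in approximating the value and advantage functions. We need no class of value functions, and the system need not be Markov, elliptic, observed or fixed. The condition that the control acts through the noise is familiar from path integral control \cite{Kappen}. The explosion of likelihood ratio estimators as the time step vanishes was pointed out by Munos \cite{Munos}.

In discrete time, the reuse of random trajectories across a policy class goes back to Kearns, Mansour and Ng \cite{KMN}. Its cost is exponential in the number of decisions, and this cannot be avoided for general classes \cite{JLRSS}. Sekhari et al.\ \cite{SDMMS} avoid it for transition kernels of low rank. We know of no earlier polynomial sample complexity, with logarithmic dependence on $|\Pi|$, under conditions like (H.\ref{H:env}) and (H.\ref{H:pol}). Eberhard et al.\ \cite{EHPM} found experimentally that pink action noise is a better default for deep RL than white or Ornstein--Uhlenbeck noise. Our results give a setting in which this ordering is a theorem, although their algorithms differ from ours.

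Several ingredients of the proofs are classical. Identifying a polynomial functional by correlating its output with a random input is the method of Wiener and of Lee and Schetzen \cite{LS65}. Low-degree truncations of importance weights are used in \cite{TVM,CEY}. Discarding multi-level terms according to the sum of their levels is Smolyak's idea \cite{Smolyak}; see also \cite{HNT}. Summing random square waves with dyadic periods is Voss's recipe for pink noise \cite{Gardner}. The reduction from regret to estimation follows \cite{AK}, and our regret lower bound is of the same kind as that for sparse linear bandits in \cite{HLW}.

\paragraph{Notation:}
We write $|\cdot|$ for the Euclidean norm or for cardinality, and $\|\cdot\|_q$ for the norm of $L^q(\Prb)$. Constants $C$ depend only on $p,L,r$ and may change from line to line. For $\eps\in(0,1]$ we put
\[
\lambda\coloneqq\max\{\ln(1/\eps),16\},\qquad \Lambda(\eps)\coloneqq\exp\Big(\lambda\,\frac{\ln\ln\lambda}{\ln\lambda}\Big).
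\]
Then $\Lambda(\eps)\ge e$, and $\Lambda(\eps)=\eps^{-o(1)}$ as $\eps\to0$.

\section{A probabilistic framework for model-free episodic RL}\label{sec:framework}

As the coefficients are only measurable, we use the weak formulation of stochastic control.

\begin{Definition}
An \emph{environment} $\theta$ is a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\Prb)$ satisfying the usual conditions, together with a Brownian motion $W$, a bounded progressively measurable matrix process $\Gamma$ with $p$ columns, a continuous adapted process $X$ with values in a Euclidean space, and an $\mathcal F_1$-measurable random variable $G$. For a bounded progressively measurable $\R^p$-valued process $a$, set
\[
Z(a)\coloneqq\exp\Big(\int_0^1\Gamma_ta_t\cdot\mathrm{d}W_t-\frac12\int_0^1|\Gamma_ta_t|^2\dd t\Big).
\]
To \emph{execute} a policy $\psi$ is to draw $\omega$ from $Z(a^\psi)\dd\Prb$, observe $(X(\omega),G(\omega))$ and pay $\ell(\psi)(\omega)$. Thus
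\[
J(\psi;\theta)=\E[Z(a^\psi)\,\ell(\psi)].
\]
\end{Definition}

If $S$ solves the uncontrolled equation under $\Prb$, then by Girsanov's theorem it solves \eqref{eq:sde} with $\alpha=a^\psi$ under $Z(a^\psi)\dd\Prb$, driven by a new Brownian motion. Independent noise in the cost can be included in $\mathcal F_0$.

Whichever policy it has executed, the agent can compute $a^\psi$ and $\ell(\psi)$ from $(X,G)$ for every other policy $\psi$. It cannot compute $Z$.

\begin{Definition}
A \emph{learning algorithm} consists of a random seed and a sequence of policies $\Psi_1,\Psi_2,\dots$. The policy $\Psi_m$ depends, in a jointly Borel way, on the seed and on the observations of the first $m-1$ episodes. Given these, the $m$-th episode is an execution of $\Psi_m$ in $\theta_m$. The environments $\theta_1,\theta_2,\dots$ are fixed in advance and have the same $\bA$, $f$ and observation space.
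\end{Definition}

We write $\bE$ for expectation over the whole interaction. The regret against a finite class $\Pi$ is
\[
\cR(N)\coloneqq\bE\sum_{m=1}^NJ(\Psi_m;\theta_m)-\min_{\psi\in\Pi}\sum_{m=1}^NJ(\psi;\theta_m).
\]
The policies $\Psi_m$ need not belong to $\Pi$ or satisfy (H.\ref{H:pol}).

\section{Phase-based learning algorithm and main results}\label{sec:results}

\subsection{Exploration signal and policy evaluation}\label{sec:signal}

Let $\eps_0=\eps_0(p,L,r)\in(0,e^{-16}]$ be a small constant, to be fixed in Section \ref{sec:proof-estimator}. We give the construction for $\eps\le\eps_0$. For larger $\eps$ we use the construction for $\eps_0$. Define a degree, a number of intervals and a depth by
\begin{equation}\label{eq:parameters}
K\coloneqq\Big\lceil\frac{3L\lambda}{r\ln\lambda}\Big\rceil,\qquad
D\coloneqq\Big\lceil\frac{3L\lambda}{r}\Big\rceil,\qquad
H\coloneqq\Big\lceil\frac{\lambda+\lambda^{3/4}}{r\ln2}\Big\rceil .
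\end{equation}
For $0\le j\le H$, divide $[0,1)$ into $D2^j$ equal intervals closed on the left, called the \emph{cells} of level $j$. A \emph{block} $\beta$ is a cell of level $0$ together with one of the $p$ coordinates. Let $e_\beta$ be the path that equals one on this cell and coordinate, and zero elsewhere.

A \emph{pattern} assigns to each block $\beta$ a possibly empty sequence $(j_{\beta1},\dots,j_{\beta k_\beta})$ of positive integers, subject to
\[
\sum_\beta k_\beta\le K,\qquad\sum_{\beta,i}j_{\beta i}\le H .
\]
Let $\cI$ be the set of patterns.

\begin{Definition}[Exploration signal]\label{def:signal}
Draw a pattern uniformly from $\cI$. Given the pattern, draw independently:
\begin{enumerate}[(1)]
\item for each $(\beta,i)$, a square wave $\chi_{\beta i}$, obtained by multiplying $e_\beta$ by independent fair signs, one on each of the $2^{j_{\beta i}}$ cells of level $j_{\beta i}$ in the block;
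\item a vector $y=((y_\beta)_\beta,(y_{\beta i})_{\beta,i})$ with independent coordinates of density $\pi^{-1}(1-x^2)^{-1/2}$ on $(-1,1)$.
\end{enumerate}
Let $U$ denote all these draws. The exploration signal is the open-loop control
\begin{equation}\label{eq:signal}
\zeta=\zeta(y)\coloneqq\frac12\sum_\beta\Big(y_\beta e_\beta+\sum_{i=1}^{k_\beta}\frac{y_{\beta i}}{k_\beta}\chi_{\beta i}\Big).
\end{equation}
It takes values in $[-1,1]^p\subset\bA$.
\end{Definition}

Next we attach a weight to each path $a:[0,1]\to\bA$. Let $a^{(j)}$ be the step path which, on each cell of level $j$, equals the value of $a$ at the left endpoint. The \emph{details} of $a$ are
\[
u^0\coloneqq a^{(0)},\qquad u^j\coloneqq a^{(j)}-a^{(j-1)},\quad 1\le j\le H .
\]
Let $\cG$ be the set of paths with $\sup_t|u^j_t|\le2^{-rj}$ for all $1\le j\le H$. The correlation of the relevant detail with a square wave is
\[
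c_{\beta i}(a)\coloneqq D2^{j_{\beta i}}\int_0^1u^{j_{\beta i}}_t\cdot\chi_{\beta i}(t)\dd t .
\]

Let $T_0=1$ and $T_n(\cos x)=\sqrt2\cos(nx)$ be the normalised Chebyshev polynomials. Their tensor products $T_\nu$, indexed by multi-indices $\nu$ of total degree $|\nu|$, are orthonormal for the law of $y$. Let $y^a$ be the point at which all the coordinates $y_{\beta i}$ vanish and $\zeta(y^a)=u^0$. Write $\partial\coloneqq\prod_{\beta,i}\partial/\partial y_{\beta i}$. With the convention $0^0=1$, set
\begin{equation}\label{eq:weight}
\mathsf k(a)\coloneqq\sum_{|\nu|\le K}(\partial T_\nu)(y^a)\,T_\nu(y),\qquad
w(a)\coloneqq|\cI|\,\mathsf k(a)\prod_\beta\frac{(2k_\beta)^{k_\beta}}{k_\beta!}\prod_{\beta,i}c_{\beta i}(a).
\end{equation}
The typical size of $w(a)$ will be bounded by
\begin{equation}\label{eq:w0}
w_0\coloneqq\binom{Dp+K}{K}\binom{H+K}{K}\binom{Dp+2K}{K}(32eL)^K(\ln\lambda)^{K/2}\,2^{(\frac12-r)H}.
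\end{equation}
After executing $\zeta$ and observing $(X,G)$, the agent forms, for any policy $\psi$,
\begin{equation}\label{eq:estimator}
\widehat J(\psi)\coloneqq w(a^\psi)\,\ell(\psi)\,\one\big\{a^\psi\in\cG,\ |\ell(\psi)|\le\lambda^2,\ |w(a^\psi)|\le e^Kw_0\big\}.
\end{equation}

The next theorem is the core of the paper. It is proved in Section \ref{sec:proof-estimator}.

\begin{Theorem}\label{thm:estimator}
There is a constant $C$ with the following property. For every $\eps\in(0,1]$, every environment $\theta$ satisfying (H.\ref{H:env}) and every policy $\psi$ satisfying (H.\ref{H:pol}),
\[
\big|\bE\widehat J(\psi)-J(\psi;\theta)\big|\le\eps
\qquad\text{and}\qquad
|\widehat J(\psi)|\le M(\eps)\coloneqq\Lambda(\eps)^C\eps^{1-\frac1{2r}} .
\]
In particular, $M(\eps)=\eps^{-o(1)}$ when $r=1/2$.
\end{Theorem}

Averaging over episodes evaluates a whole class.

\begin{Theorem}\label{thm:pac}
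Suppose that $\theta$ satisfies (H.\ref{H:env}) and that every policy in a finite class $\Pi$ satisfies (H.\ref{H:pol}). Let $\eps,\delta\in(0,1]$. Let $\bar J$ be the average of the estimates \eqref{eq:estimator} over $N$ independent exploration episodes in $\theta$. If
\[
N\ge\Lambda(\eps)^C\,\eps^{-1/r}\ln(2|\Pi|/\delta)
\]
for a sufficiently large constant $C$, then $\max_{\psi\in\Pi}|\bar J(\psi)-J(\psi;\theta)|\le2\eps$ with probability at least $1-\delta$. On this event every minimiser of $\bar J$ is $4\eps$-optimal in $\Pi$.
\end{Theorem}

\subsection{Phased exploration with exponential weights and its regret bound}

Like the algorithm of \cite{STZ}, ours runs in cycles with one exploration episode each. Because the environment may change, the position of this episode is random, and exponential weights replace the greedy choice.

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{the number of episodes $N$ and a class $\Pi$ with $2\le|\Pi|\le e^N$.}
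Set $\eps=(\ln|\Pi|/N)^{r/(1+r)}$, $\mathfrak m=\lceil1/\eps\rceil$ and $n=\lfloor N/\mathfrak m\rfloor$.\;
\For{$k=1,\dots,n$}{
Let $q_k(\psi)\propto\exp\big(-\eta\sum_{l<k}\widehat J_l(\psi)\big)$ on $\Pi$, where $\eta=\sqrt{2\ln|\Pi|/n}\,/M(\eps)$.\;
Choose one of the next $\mathfrak m$ episodes uniformly at random. In it, execute a fresh signal \eqref{eq:signal} and compute $\widehat J_k$ by \eqref{eq:estimator}.\;
In the other $\mathfrak m-1$ episodes, execute a policy drawn from $q_k$.\;
}
Execute any policy in the remaining episodes.\;
\caption{Phased exploration with exponential weights}\label{alg}
\end{algorithm}

\begin{Theorem}\label{thm:regret}
Let $2\le|\Pi|\le e^N$. Suppose that $\theta_1,\dots,\theta_N$ satisfy (H.\ref{H:env}) and that every $\psi\in\Pi$ satisfies (H.\ref{H:pol}) in each of them. Then, with $\eps$ as in Algorithm \ref{alg}, the regret of that algorithm satisfies
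\[
\cR(N)\le\Lambda(\eps)^C\,N^{\frac1{1+r}}(\ln|\Pi|)^{\frac r{1+r}} .
\]
\end{Theorem}

\begin{Remark}
Infinite classes can be handled by covering. If $f$ is uniformly Lipschitz in the action, then Lemma \ref{lem:density} shows that $J$ is Lipschitz in the policy for the uniform norm. A family that depends in a Lipschitz way on $k$ bounded parameters therefore has a $1/N$-net with $\ln|\Pi|=O(k\ln N)$. For $r=1/2$, the regret against the whole family is $k^{1/3}N^{2/3+o(1)}$.
\end{Remark}

\begin{Remark}
These are statistical results. Each weight is explicit and uses $\eps^{-1/r-o(1)}$ values of the action path. However, Algorithm \ref{alg} enumerates $\Pi$, and our constants are far from practical. We do not treat unbounded actions or control of the diffusion coefficient.
\end{Remark}

\subsection{Lower bounds}\label{sec:lower}

In this subsection $p=1$, $\bA=[-1,1]$ and $L\ge100$. Consider the following fully observed environments. A label $c$, uniform on $\{1,\dots,n\}$, is shown at time zero. The agent sees $X=(c,S)$, where $S$ takes values in $\R^d$ and
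\begin{equation}\label{eq:linear}
\mathrm{d}S_t=v\,\kappa_c(t)\,\alpha_t\dd t+\mathrm{d}W_t,\qquad S_0=0,\qquad G=-v\cdot S_1 .
\end{equation}
The vector $v$, with $|v|\le2$, and the Borel functions $\kappa_c:[0,1]\to[-1,1]$ are unknown. The label serves only to produce the dependence on $\ln|\Pi|$.

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $1\le n\le N$. Each of the statements below holds for some dimension $d$, some convex cost $f=f(a)$, and some class $\Pi$ with $\ln|\Pi|\le n\ln(25N/n)$, such that (H.\ref{H:env}) and (H.\ref{H:pol}) hold in all environments \eqref{eq:linear}.
\begin{enumerate}[(1)]
\item For every learning algorithm there is an environment \eqref{eq:linear}, the same in all episodes, in which
\[
\cR(N)\ge c_0N^{\frac1{1+r}}n^{\frac r{1+r}} .
\]
When $r=1/2$ one can take $f(a)=a^2/2$.
\item For every learning algorithm that recommends a policy $\widehat\psi\in\Pi$ after $N$ episodes, there is an environment $\theta$ of the form \eqref{eq:linear} in which
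\[
\bE J(\widehat\psi;\theta)-\min_{\psi\in\Pi}J(\psi;\theta)\ge c_0(n/N)^r .
\]
\end{enumerate}
\end{Theorem}

Thus the exponents in Theorems \ref{thm:pac} and \ref{thm:regret} cannot be improved. The next result shows that the spread of our signal over all frequencies is also forced.

\begin{Theorem}\label{thm:pink}
Let $r=1/2$ and $f=0$. Let the agent execute random open-loop signals $\zeta^1,\dots,\zeta^N$, chosen independently of the observations, with mean power spectrum
\[
\mathsf S(k)\coloneqq\frac1N\sum_{m=1}^N\bE\Big|\int_0^1\zeta^m_te^{-2\pi\mathrm ikt}\dd t\Big|^2 .
\]
Suppose that for each policy $\psi$ there is an estimator which is within $\eps$ of $J(\psi;\theta)$ with probability at least $3/4$ whenever (H.\ref{H:env}) and (H.\ref{H:pol}) hold. Then
\begin{equation}\label{eq:pink}
\mathsf S(k)\ge\frac1{256\,N\eps^2}\cdot\frac1k\qquad\text{for all integers }1\le k\le\frac1{64\eps^2}.
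\end{equation}
\end{Theorem}

\begin{Remark}
By Bessel's inequality, the average of $\mathsf S$ over an octave $[k,2k)$ is at most $1/k$. If $N=\eps^{-2-o(1)}$, then \eqref{eq:pink} shows that this average is $\eps^{o(1)}/k$ for every octave in the stated range.

The proof of \eqref{eq:pink} does not use the boundedness of the signals. If $\mathsf S(k)=O(k^{-\varrho})$ with $\varrho>1$, then $N$ must be at least of order $\eps^{-2\varrho}$. For a fixed Ornstein--Uhlenbeck noise, $\varrho=2$. For white noise, with independent centred values of variance at most one on $k_0$ equal steps, $\mathsf S(k_0)=0$ and $\mathsf S(1)\le1/k_0$. The first fact forces $k_0>1/(64\eps^2)$. The second then forces $N$ to be at least of order $\eps^{-4}$.
\end{Remark}

Finally, the factor $\Lambda(\eps)^C$ in Theorem \ref{thm:pac} is necessary, apart from the term $\ln\ln\lambda$ in its exponent.

\begin{Proposition}\label{prop:subpoly}
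Let $r=1/2$ and let $\eps$ be sufficiently small. There are a class $\Pi$ with $\ln|\Pi|\le\lambda$ and a family of environments satisfying (H.\ref{H:env}) and (H.\ref{H:pol}) with the following property. An algorithm that finds an $\eps$-optimal member of $\Pi$ with probability at least $3/4$ in each of these environments needs
\[
N\ge\eps^{-2}\exp\Big(\frac{\lambda}{10\ln\lambda}\Big)
\]
episodes.
\end{Proposition}

\paragraph{Sketched proof of Theorem \ref{thm:estimator}.}
Under the uncontrolled law, the path $a=a^\psi$ is independent of the draws $U$. It therefore suffices that, for a typical fixed $\omega$, the average of $w(a)Z(\zeta)$ over $U$ be close to $Z(a)$.

The expansion of $Z$ in iterated integrals converges like $1/\sqrt{n!}$. So $Z$ can be replaced by a polynomial of degree $K=o(\lambda)$, and factors $C^K$ cost only $\eps^{-o(1)}$. Expand this polynomial around $u^0$ in the details $u^1,\dots,u^H$. A term with levels $j_1,j_2,\dots$ has size about $2^{-r\sum_i j_i}$. Only the terms with $\sum_i j_i\le H$ matter, and there are $\eps^{-o(1)}$ patterns of this kind.

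Each such term is recovered by correlation with random square waves. Within a block, a detail of level $j$ has $2^j$ entries of size $2^{-rj}$, so its correlation with random signs has variance at most $2^{(1-2r)j}$. For $r=1/2$ this is bounded in $j$. The bound is the same in every octave, which is why the exploration power should be spread evenly over octaves.

\section{Proof of Theorem \ref{thm:estimator}}\label{sec:proof-estimator}

Fix an environment satisfying (H.\ref{H:env}), and let $R\coloneqq L\sqrt p$, which bounds all actions. Every $o(\cdot)$ below refers to $\eps\to0$ and is uniform over environments and policies. We take $\eps_0$ small enough for the finitely many asymptotic inequalities of this section to hold for $\eps\le\eps_0$. It is enough to treat such $\eps$, since $\Lambda\ge e$ allows constants to be absorbed into $\Lambda^C$.

\subsection{Polynomial approximation of the Girsanov density}

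\begin{Lemma}\label{lem:density}
Let $a,a'$ be progressively measurable and bounded by $R$. Then
\[
\|Z(a)\|_4\le C,\qquad\|Z(a)-Z(a')\|_2\le C\sup_{t<1}\|a_t-a'_t\|_4 .
\]
In particular, $|J(\psi;\theta)|\le C$ for every policy $\psi$.
\end{Lemma}

\begin{proof}
Let $Z_t,Z'_t$ be the corresponding exponential martingales. Their integrands are bounded by $LR$, so their fourth moments are at most $\exp(6L^2R^2)$. Moreover,
\[
Z_t-Z'_t=\int_0^t\Gamma_s\big((Z_s-Z'_s)a_s+Z'_s(a_s-a'_s)\big)\cdot\mathrm{d}W_s .
\]
The second bound follows from It\^o's isometry and the Cauchy--Schwarz and Gronwall inequalities. The last follows from $\|\Xi\|_2\le C$.
\end{proof}

For bounded progressively measurable processes $h^1,\dots,h^n$, define the iterated It\^o integral
\[
I_n(h^1,\dots,h^n)\coloneqq\int_{0<t_1<\dots<t_n<1}(\Gamma_{t_1}h^1_{t_1}\cdot\mathrm{d}W_{t_1})\cdots(\Gamma_{t_n}h^n_{t_n}\cdot\mathrm{d}W_{t_n}),
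\]
with $I_0=1$. Applying It\^o's isometry $n$ times gives
\begin{equation}\label{eq:iterated}
\|I_n(h^1,\dots,h^n)\|_2\le\frac{L^n}{\sqrt{n!}}\prod_{i=1}^n\sup_{t,\omega}|h^i_t(\omega)| .
\end{equation}
Iterating the linear equation for the exponential martingale gives $Z(h)=\sum_{n\ge0}I_n(h,\dots,h)$ in $L^2$.

We need these integrals as functions of a path, for fixed $\omega$. Let $\cS$ be the finite-dimensional space of $\R^p$-valued paths that are constant on the cells of level $H$. It has a basis of paths, each the indicator of one cell in one coordinate. Fix a version of $I_n$ on each tuple of basis paths and extend multilinearly. For each $\omega$ this defines a multilinear form on $\cS$, and hence a polynomial of degree at most $K$,
\[
P(h)=P(\omega;h)\coloneqq\sum_{n=0}^KI_n(h,\dots,h),\qquad h\in\cS .
\]

If $h^1,\dots,h^n$ are bounded adapted processes with paths in $\cS$, then substituting $h^i(\omega)$ into the multilinear form gives their iterated It\^o integral almost surely. To see this, we may assume by linearity that $h^i$ is a basis path on a cell $Q_i$, multiplied by a variable that is measurable at the left endpoint of $Q_i$. Both expressions vanish unless $Q_1,\dots,Q_n$ are in nondecreasing order. In that case, the first $i$ variables are measurable at the left endpoint of $Q_i$, and can be taken out of the $i$-th integral.

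By \eqref{eq:iterated}, every adapted process $h$ with paths in $\cS$ and $|h|\le R$ satisfies
\begin{equation}\label{eq:degree}
\|Z(h)-P(h)\|_2\le\sum_{n>K}\frac{(LR)^n}{\sqrt{n!}}\le\exp\Big(-\big(\tfrac12-o(1)\big)K\ln K\Big)\le\eps^{1/r},
\end{equation}
because $K\ln K=(3L/r+o(1))\lambda$.

For a polynomial $Q$ on $\cS$ and a path $a$ with details $u^0,\dots,u^H$, let
\begin{equation}\label{eq:T}
\cT Q(a)\coloneqq\text{the sum of the coefficients of }z^0,\dots,z^H\text{ in }Q\Big(\sum_{j=0}^Hz^ju^j\Big).
\end{equation}
The sum of all the coefficients is $Q(a^{(H)})$. The next lemma shows that little is lost by this truncation when $Q=P$.

\begin{Lemma}\label{lem:truncation}
Let $a=a^\psi$, where $\psi$ satisfies (H.\ref{H:pol}). Then $\Prb(a\notin\cG)\le\eps^3$, and
\[
\big\|\one\{a\in\cG\}\,\big(\cT P(a)-Z(a)\big)\big\|_2=o(\eps).
\]
\end{Lemma}

\begin{proof}
On a cell of level $j\ge1$, the detail $u^j$ is either zero or an increment of $a$ over an interval of length $1/(D2^j)$. By (H.\ref{H:pol}) and Markov's inequality, its norm exceeds $2^{-rj}$ with probability at most $2e^{-D/L}$. Hence
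\[
\Prb(a\notin\cG)\le4D2^He^{-D/L}\le\eps^{2/r-o(1)}\le\eps^3 .
\]

Put $\tilde u^0=u^0$, and $\tilde u^j_t=u^j_t\one\{|u^j_t|\le2^{-rj}\}$ for $j\ge1$. These processes have paths in $\cS$ and satisfy $|\tilde u^j|\le R2^{-rj}$. They are adapted, because we sample at left endpoints. On $\{a\in\cG\}$ they equal the details, so on this event multilinearity gives
\begin{equation}\label{eq:tail}
P(a^{(H)})-\cT P(a)=\sum_{n=1}^K\ \sum_{\substack{0\le j_1,\dots,j_n\le H\\ j_1+\dots+j_n>H}}I_n(\tilde u^{j_1},\dots,\tilde u^{j_n}).
\end{equation}
Let $\tau=H^{-1/3}$, so that $\tau\le r\ln2$ for small $\eps$. For $m>H$ we have $2^{-rm}\le2^{-rH}e^{\tau H}e^{-\tau m}$. Also $\sum_{j\ge0}e^{-\tau j}\le2/\tau$, and the Cauchy--Schwarz inequality gives $\sum_nx^n/\sqrt{n!}\le\sqrt2e^{x^2}$. By \eqref{eq:iterated}, the $L^2$ norm of the right-hand side of \eqref{eq:tail} is at most
\[
2^{-rH}e^{\tau H}\sum_{n\ge0}\frac{(2LR/\tau)^n}{\sqrt{n!}}
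\le2^{-rH}e^{CH^{2/3}}
\le\eps\exp\big(-\lambda^{3/4}+C\lambda^{2/3}\big)=o(\eps).
\]
Next, $\|P(a^{(H)})-Z(a^{(H)})\|_2\le\eps^{1/r}\le\eps^2$ by \eqref{eq:degree}. Finally, (H.\ref{H:pol}) gives $\|a_t-a^{(H)}_t\|_4\le C2^{-rH}=o(\eps)$. So $\|Z(a^{(H)})-Z(a)\|_2=o(\eps)$ by Lemma \ref{lem:density}.
\end{proof}

\subsection{Reproducing property and moments of the weight}

In this subsection the path $a:[0,1]\to\bA$ is deterministic, and $\E_U$ denotes expectation over the draws in Definition \ref{def:signal}.

\begin{Lemma}\label{lem:reproduce}
Every polynomial $Q$ on $\cS$ of degree at most $K$ satisfies $\E_U[w(a)Q(\zeta)]=\cT Q(a)$.
\end{Lemma}

\begin{proof}
Write $\nabla_h$ for the derivative in the direction $h\in\cS$. Let $u^j_\beta$ be the path that agrees with $u^j$ on the block $\beta$ and vanishes elsewhere. Put $h_\beta=\sum_{j=1}^Hz^ju^j_\beta$. Taylor's formula gives
\[
Q\Big(u^0+\sum_\beta h_\beta\Big)=\sum_{\sum_\beta k_\beta\le K}\Big(\prod_\beta\frac{\nabla_{h_\beta}^{k_\beta}}{k_\beta!}\Big)Q(u^0).
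\]
Expand each $\nabla_{h_\beta}^{k_\beta}$ as a sum over sequences of levels, and keep the powers of $z$ up to $H$. This yields
\begin{equation}\label{eq:taylor}
\cT Q(a)=\sum_{\text{patterns in }\cI}\ \frac1{\prod_\beta k_\beta!}\Big(\prod_{\beta,i}\nabla_{u_\beta^{j_{\beta i}}}\Big)Q(u^0).
\end{equation}

Now condition on the pattern and on the square waves. The map $y\mapsto Q(\zeta(y))$ is a polynomial of degree at most $K$. Expanding it in the orthonormal system $(T_\nu)_{|\nu|\le K}$ shows that the mean of $\mathsf k(a)Q(\zeta)$ over $y$ is
\begin{equation}\label{eq:kernel}
\partial(Q\circ\zeta)(y^a)=\prod_\beta(2k_\beta)^{-k_\beta}\,\Big(\prod_{\beta,i}\nabla_{\chi_{\beta i}}\Big)Q(u^0).
\end{equation}
The number $c_{\beta i}(a)$ is the sum, over the cells of level $j_{\beta i}$ in the block, of the value of the detail times the sign of $\chi_{\beta i}$. Hence the mean of $c_{\beta i}(a)\chi_{\beta i}$ over these signs is $u^{j_{\beta i}}_\beta$. The right-hand side of \eqref{eq:kernel} is multilinear in the independent square waves. Multiplying it by $\prod_{\beta,i}c_{\beta i}(a)$ and averaging therefore replaces each $\chi_{\beta i}$ by $u_\beta^{j_{\beta i}}$. Insert the remaining factors of \eqref{eq:weight} and average over the pattern. The result is \eqref{eq:taylor}.
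\end{proof}

\begin{Lemma}\label{lem:moments}
Let $q=\ln\lambda$. If $a\in\cG$, then $(\E_U|w(a)|^q)^{1/q}\le w_0$. Moreover,
\begin{equation}\label{eq:size}
\lambda^2e^Kw_0\le\Lambda(\eps)^C\eps^{1-\frac1{2r}} .
\end{equation}
\end{Lemma}

\begin{proof}
We bound the factors in \eqref{eq:weight} in turn. There are $\binom{Dp+K}K$ choices of $(k_\beta)_\beta$. If $\sum_\beta k_\beta=k$, there are $\binom Hk\le\binom{H+K}K$ choices of levels. So $|\cI|\le\binom{Dp+K}K\binom{H+K}K$.

The vector $y$ has at most $Dp+K$ coordinates, so $\mathsf k(a)$ has at most $\binom{Dp+2K}K$ terms. The coordinates of $y^a$ lie in $[-2L,2L]$. The polynomial $T_n$ is bounded by $2^n$ on $[-1,1]$ and by $(8L)^n$ on $[-2L,2L]$, and $|T_n'(0)|\le\sqrt2\,n\le(8L)^n$. Each term of $\mathsf k(a)$ is thus at most $(16L)^K$ in absolute value.

Since $k^k/k!\le e^k$, the product over blocks is at most $(2e)^K$.

Given the pattern, the $c_{\beta i}(a)$ are independent. Each is a sum of $2^{j_{\beta i}}$ independent signs with coefficients bounded by $2^{-rj_{\beta i}}$. By Khintchine's inequality its $L^q$ norm is at most $\sqrt q\,2^{(1/2-r)j_{\beta i}}$. The $L^q$ norm of their product is therefore at most $q^{K/2}2^{(1/2-r)H}$. Multiplying the four bounds gives \eqref{eq:w0}.

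The ratios $Dp/K$ and $H/K$ are at most $C\ln\lambda$. By the inequality $\binom nK\le(en/K)^K$, each binomial coefficient in \eqref{eq:w0} is at most $(C\ln\lambda)^K$. Hence
\[
\ln w_0\le CK\ln\ln\lambda+\Big(\frac1{2r}-1\Big)(\lambda+\lambda^{3/4})+1 ,
\]
which implies \eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:estimator}]
The bound on $|\widehat J(\psi)|$ follows from \eqref{eq:estimator} and \eqref{eq:size}. To bound the bias, write $a=a^\psi$ and
\[
\bar\ell\coloneqq\ell(\psi)\,\one\{a\in\cG,\ |\ell(\psi)|\le\lambda^2\}.
\]
Both $a$ and $\bar\ell$ are functions of $\omega$ alone. By the definition of an execution,
\[
\bE\widehat J(\psi)=\E\,\E_U\big[Z(\zeta)\,w(a)\one\{|w(a)|\le e^Kw_0\}\,\bar\ell\big],
\]
where the expectation on the right is under the product measure.

We first remove the indicator. For $a\in\cG$, Lemma \ref{lem:moments} gives
\[
\Big(\E_U\big[w(a)^2\one\{|w(a)|>e^Kw_0\}\big]\Big)^{1/2}\le w_0\,e^{-K(q-2)/2}\le w_0\,\eps^{1/r}.
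\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:density}, the removal changes the expectation by at most $C\lambda^2w_0\eps^{1/r}$.

Next we replace $Z(\zeta)$ by $P(\zeta)$. Apply \eqref{eq:degree} for each fixed $U$, and Lemma \ref{lem:moments} for each fixed $\omega$. By the Cauchy--Schwarz inequality, the replacement changes the expectation by at most $\lambda^2w_0\eps^{1/r}$. Both errors are $o(\eps)$ by \eqref{eq:size}.

We now apply Lemma \ref{lem:reproduce}, for each $\omega$, to the polynomial $P(\omega;\cdot)$ and the path $a(\omega)$. Together with Lemma \ref{lem:truncation} and $\|\bar\ell\|_2\le\|\Xi\|_2\le C$, this gives
\[
\bE\widehat J(\psi)=\E\big[\cT P(a)\,\bar\ell\big]+o(\eps)=\E\big[Z(a)\,\bar\ell\big]+o(\eps).
\]
Finally, by H\"older's inequality,
\[
\big|\E[Z(a)\bar\ell]-J(\psi;\theta)\big|\le\|Z(a)\|_4\,\|\Xi\|_4\,\big(\eps^3+2e^{-\lambda^2/L}\big)^{1/2}=o(\eps).
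\]
So the bias is at most $\eps$ once $\eps_0$ is small enough.
\end{proof}

\section{Proofs of Theorems \ref{thm:pac} and \ref{thm:regret}}

\begin{proof}[Proof of Theorem \ref{thm:pac}]
By Hoeffding's inequality and a union bound,
\[
\bP\Big(\max_{\psi\in\Pi}|\bar J(\psi)-\bE\widehat J(\psi)|>\eps\Big)\le2|\Pi|\exp\Big(-\frac{N\eps^2}{2M(\eps)^2}\Big).
\]
Since $2M(\eps)^2\eps^{-2}\le\Lambda(\eps)^C\eps^{-1/r}$, the right-hand side is at most $\delta$. It remains to add the bias from Theorem \ref{thm:estimator}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Write $M=M(\eps)$ and fix $\psi^\star\in\Pi$. The losses $\widehat J_k$ take values in $[-M,M]$. If $n\ge1$, the pathwise bound for exponential weights \cite[Theorem 2.2]{CBL} gives
\begin{equation}\label{eq:hedge}
\sum_{k=1}^n\Big(\sum_{\psi\in\Pi}q_k(\psi)\widehat J_k(\psi)-\widehat J_k(\psi^\star)\Big)\le\frac{\ln|\Pi|}\eta+\frac{n\eta M^2}2=M\sqrt{2n\ln|\Pi|}.
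\end{equation}
Let $J_k(\psi)$ be the average of $J(\psi;\theta_m)$ over the $\mathfrak m$ episodes of cycle $k$. The distribution $q_k$ is determined by the earlier cycles. Given these cycles, the exploration episode is uniform, so by Theorem \ref{thm:estimator} the conditional mean of $\widehat J_k(\psi)$ is within $\eps$ of $J_k(\psi)$. Taking expectations in \eqref{eq:hedge} yields
\[
\bE\sum_{k=1}^n\Big(\sum_{\psi\in\Pi}q_k(\psi)J_k(\psi)-J_k(\psi^\star)\Big)\le M\sqrt{2n\ln|\Pi|}+2n\eps .
\]
This also holds if $n=0$. By Lemma \ref{lem:density}, the expected cost of cycle $k$ is at most $\mathfrak m\,\bE\sum_\psi q_k(\psi)J_k(\psi)+C$. The fewer than $\mathfrak m$ remaining episodes contribute at most $C\mathfrak m$ to the regret. Therefore
\[
\cR(N)\le C\Big(M\sqrt{N\ln|\Pi|/\eps}+\eps N+1/\eps\Big).
\]
Since $\ln|\Pi|=N\eps^{1+1/r}$, the first term in brackets equals $MN\eps^{1/(2r)}=\Lambda(\eps)^C\eps N$. Since $\eps\ge(\ln2/N)^{1/3}$, the last term is at most $C\eps N$. This proves the theorem.
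\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:pink} and Proposition \ref{prop:subpoly}}

We use a standard consequence of Pinsker's and Jensen's inequalities. If $A_1,\dots,A_F$ are disjoint events and $\bQ_0,\dots,\bQ_F$ are probability measures, then
\begin{equation}\label{eq:testing}
\frac1F\sum_{i=1}^F\bQ_i(A_i)\le\frac1F+\Big(\frac1{2F}\sum_{i=1}^F\KL(\bQ_0\|\bQ_i)\Big)^{1/2}.
\end{equation}
Write $s_i(t)=\sin(2\pi it)$. For $1\le i\le F$,
\begin{equation}\label{eq:sine}
\tfrac12F^{-r}|s_i(t)-s_i(t')|\le F^{-r}\min\{1,\pi F|t-t'|\}\le(\pi|t-t'|)^r .
\end{equation}
So a policy whose action path is always of the form $\frac12F^{-r}s_i$ with $i\le F$ satisfies (H.\ref{H:pol}).

The next lemma says that, in high dimension, observing the state of \eqref{eq:linear} is useless. It is proved in Appendix \ref{app:mask}. We write $a^m$, $S^m$ and $c_m$ for the action path, the state and the label in episode $m$, and $Y_m$ for the observed value of $-G$.

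\begin{Lemma}\label{lem:mask}
Fix a learning algorithm, the labels $c_1,\dots,c_N$ and the functions $\kappa_c$, and let $d>N$. Let $\bP$ be the joint law of the seed and of $(S^m,Y_m)_{m\le N}$ in \eqref{eq:linear}, when $v$ is drawn once from $\mathcal N(0,I_d/d)$. Let $\bQ$ be their law in the \emph{reduced experiment}, in which the $S^m$ are independent Brownian motions and
\[
Y_m=\int_0^1\kappa_{c_m}(t)\,a^m_t\dd t+\xi_m
\]
with further independent standard normal variables $\xi_m$. Then the total variation distance between $\bP$ and $\bQ$ is at most $C_Nd^{-1/2}$, where $C_N$ depends only on $N$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the instances.} Let $F\ge4$ be an integer, to be chosen below, and let $\delta=\frac12F^{-r}$. For $\mathbf i\in\{1,\dots,F\}^n$, let $\psi^{\mathbf i}$ be the policy that plays $\delta s_{i_c}$ when the label is $c$. These policies form $\Pi$, and they satisfy (H.\ref{H:pol}) by \eqref{eq:sine}. The environment with index $\mathbf i$ has $\kappa_c=\gamma s_{i_c}$. We use two choices of $\gamma$ and $f$:
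\begin{enumerate}[(a)]
\item $\gamma=1$, with $f(a)=a^2/(2\delta)$ for $|a|\le2\delta$ and $f(a)=2|a|-2\delta$ otherwise;
\item $\gamma=\delta$ and $f(a)=a^2/2$, when $r=1/2$.
\end{enumerate}
In both cases $f$ is convex with values in $[0,2]$, and (H.\ref{H:env}) holds with $\Xi=2+|v\cdot W_1|$.

For $a,s\in[-1,1]$ put $\Delta(a,s)=f(a)-\gamma sa+\gamma\delta s^2/2$. Then $\Delta\ge0$, with equality at $a=\delta s$. Moreover,
\begin{equation}\label{eq:Delta}
\Delta(a,s)+\Delta(a,s')\ge\tfrac14\gamma\delta(s-s')^2,\qquad a^2\le4\Delta(a,s)+2\gamma\delta .
\end{equation}
In the first inequality, the difference between the two sides is $2\Delta(a,(s+s')/2)$. The second follows from $\Delta\ge|a|-2\delta$ in case (a), and from $\Delta=(a-\delta s)^2/2$ in case (b). Define
\[
\rho_{c,i}\coloneqq\sum_{m:\,c_m=c}\int_0^1\Delta(a^m_t,s_i(t))\dd t .
\]
In \eqref{eq:linear} the expected cost of an episode is $\bE\int_0^1(f(a_t)-|v|^2\kappa_c(t)a_t)\dd t$. Comparing with $\psi^{\mathbf i}$ gives
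\begin{equation}\label{eq:reduce}
\cR(N)\ge\bE\sum_c\rho_{c,i_c}-2N\big||v|^2-1\big| .
\end{equation}

\emph{Step 2: regret in the reduced experiment.} Take $F=\lceil(24N/n)^{1/(1+r)}\rceil$ in case (a), and $F=\lceil4(N/n)^{1/3}\rceil$ in case (b). In both cases, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:F}
4\le F\le25N/n,\qquad48\gamma^3\delta N/n\le F,\qquad\gamma\delta\ge c_1(n/N)^{r/(1+r)} .
\end{equation}
Let $\mathbf i$ be uniform. Condition on the labels, and fix a label $c$ that occurs $N_c$ times, where $1\le N_c\le4N/n$. Condition also on the coordinates of $\mathbf i$ other than $i_c$. Let $\bQ_i$ be the law of the reduced experiment when $i_c=i$, and let $\bQ_0$ be its law when $\kappa_c=0$.

We have $\int_0^1(s_i-s_j)^2\dd t=1$ for $i\ne j$. By \eqref{eq:Delta}, the events
\[
A_i\coloneqq\{\rho_{c,i}<N_c\gamma\delta/8\}
\]
are disjoint. By \eqref{eq:Delta} again, on each of them the energy $\sum_{m:c_m=c}\int_0^1|a^m_t|^2\dd t$ is less than $3N_c\gamma\delta$. Modify the algorithm so that it plays zero under label $c$ once this energy reaches $3N_c\gamma\delta$. This does not decrease any $\bQ_i(A_i)$. For the modified algorithm, the chain rule, Bessel's inequality and \eqref{eq:F} give
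\[
\sum_{i=1}^F\KL(\bQ_0\|\bQ_i)=\frac{\gamma^2}2\,\bE_{\bQ_0}\sum_{m:\,c_m=c}\ \sum_{i=1}^F\Big(\int_0^1s_i(t)a^m_t\dd t\Big)^2\le\frac{3N_c\gamma^3\delta}4\le\frac F{16}.
\]
By \eqref{eq:testing}, the average of $\bQ_i(A_i)$ is at most $1/4+32^{-1/2}<1/2$. So for the original algorithm the conditional mean of $\rho_{c,i_c}$ is at least $N_c\gamma\delta/16$.

The variable $N_c$ is binomial with mean $N/n\ge1$. Hence
\[
\bE\big[N_c\one\{N_c>4N/n\}\big]\le\frac{n}{4N}\,\bE[N_c^2]\le\frac N{2n}.
\]
Summing over the labels, the mean of $\sum_c\rho_{c,i_c}$ in the reduced experiment is at least $N\gamma\delta/32$.

\emph{Step 3: full observation.} The variable $\sum_c\rho_{c,i_c}$ is bounded by $4N$. If $v\sim\mathcal N(0,I_d/d)$, then $||v|^2-1|\le d^{-1/4}$ with probability at least $1-2d^{-1/2}$. Take $d$ large, depending only on $N$, $n$ and $r$. By Lemma \ref{lem:mask} and \eqref{eq:reduce}, for every algorithm there are an index $\mathbf i$ and a vector $v$ with $||v|^2-1|\le d^{-1/4}$ for which $\cR(N)\ge N\gamma\delta/64$. Together with \eqref{eq:F} and $|\Pi|=F^n$, this proves (1).

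\emph{Step 4: the recommended policy.} Use case (a) with $F=\lceil4N/n\rceil$, and write $\widehat\psi=\psi^{\mathbf j}$. When $|v|=1$, the excess cost of $\widehat\psi$ over $\psi^{\mathbf i}$ is $\delta/2$ times the fraction of labels with $j_c\ne i_c$. The energy under label $c$ is at most $N_c$. So, with the conditioning of Step 2 and any value of $N_c$, we have $\sum_i\KL(\bQ_0\|\bQ_i)\le N_c/4$. Apply \eqref{eq:testing} to the events $\{j_c=i\}$. In the reduced experiment, the probability that $j_c=i_c$ is at most
\[
\frac1F+\bE\Big(\frac{N_c}{8F}\Big)^{1/2}\le\frac14+32^{-1/2}<\frac12 .
\]
The mean excess cost is thus at least $\delta/4$. Passing to full observation as in Step 3 gives the lower bound $\delta/8\ge\frac1{16}(n/(5N))^r$. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pink}]
Fix $k\le1/(64\eps^2)$ and put $\gamma=8\eps\sqrt k\le1$. Consider two environments with constant observation $X$, hidden scalar state
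\[
\mathrm{d}S_t=\pm\gamma s_k(t)\alpha_t\dd t+\mathrm{d}W_t,\qquad S_0=0,
\]
and $G=-S_1$. Both satisfy (H.\ref{H:env}). The open-loop policy $\frac12k^{-1/2}s_k$ satisfies (H.\ref{H:pol}) by \eqref{eq:sine}, and its cost is $\mp\gamma k^{-1/2}/4=\mp2\eps$.

The sign of the estimator therefore identifies the environment with probability at least $3/4$. So the two laws $\bQ_\pm$ of the data are at total variation distance at least $1/2$. By Pinsker's inequality,
\[
\frac12\le\KL(\bQ_+\|\bQ_-)=2\gamma^2\sum_{m=1}^N\bE\Big(\int_0^1s_k(t)\zeta^m_t\dd t\Big)^2\le128\,\eps^2kN\,\mathsf S(k).
\]
This is \eqref{eq:pink}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:subpoly}]
Let $k=\lfloor\lambda/\ln\lambda\rfloor$ and $f=0$, and divide $[0,1]$ into $k$ equal intervals. The observation is a label $c\in\{0,1\}$, which equals one with probability $\pi_1\coloneqq1.1^{-k}$. For $x\in\{\pm1\}^k$, the policy $\psi^x$ plays $c\,x_l|\sin(\pi kt)|$ on the $l$-th interval. Its action path is bounded by one and is $\pi k$-Lipschitz, so $|a_t-a_s|^2\le2\pi kc|t-s|$. Since $L\ge100$, we have $1+\pi_1e^{2\pi k/L}\le2$, and (H.\ref{H:pol}) holds.

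The hidden state satisfies $\mathrm{d}S_t=\alpha_t\dd t+\mathrm{d}W_t$. Let $V_l$ be the sign of its increment over the $l$-th interval. The agent sees only the label before the end of an episode, so its action path is determined at time zero. Given this path, the $V_l$ are independent with means $\phi(\bar a_l)$. Here $\bar a_l$ is the mean action on the $l$-th interval, $\phi(z)=2\Phi(z/\sqrt k)-1$, and $\Phi$ is the standard normal distribution function. Put $\mu=\phi(1)$ and $\mu'=\phi(2/\pi)$. Then $\mu\ge1/(3\sqrt k)$, and $0.6\mu\le\mu'\le\mu$ by concavity.

In the environment $\theta^x$, the cost $G$ takes the values $\pm1$, and its conditional mean given the label and the state path is
\[
-c\,\gamma\prod_{l=1}^k(\mu+x_lV_l),\qquad\text{where }\gamma\coloneqq\frac{2\eps}{\pi_1(\mu+\mu')^k}.
\]
This is well defined, because $2^k\gamma\le\eps^{1/2-o(1)}\le1/2$. We have $J(\psi^x;\theta^x)=-2\eps$. Since $0\le(\mu-\mu')/(\mu+\mu')\le1/4$, every other policy in $\Pi$ has cost at least $-\eps/2$. An algorithm with the stated guarantee must therefore identify $x$ with probability at least $3/4$.

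Let $\bQ_x$ be the law of the data in $\theta^x$, and let $\bQ_0$ be the law when $G$ is a fair sign. The divergence from a fair sign to a sign of mean $z$ is $-\frac12\ln(1-z^2)\le z^2$ for $|z|\le1/2$. For every action path,
\[
2^{-k}\sum_x\prod_l\big(\mu+x_l\phi(\bar a_l)\big)^2=\prod_l\big(\mu^2+\phi(\bar a_l)^2\big)\le(2\mu^2)^k .
\]
The chain rule now gives
\[
2^{-k}\sum_x\KL(\bQ_0\|\bQ_x)\le N\pi_1\gamma^2(2\mu^2)^k\le4N\eps^2\Big(\frac{2.2}{1.6^2}\Big)^k\le4N\eps^2\,0.86^k .
\]
By \eqref{eq:testing}, the left-hand side is at least $1/2$ when $k\ge2$. Hence $N\ge\eps^{-2}\,0.86^{-k}/8$. As $\ln(1/0.86)>0.15$, the claim follows for small $\eps$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:mask}}\label{app:mask}

We work under $\bP$. Fix an episode $m$, drop its index from $S$ and $W$, and put $g_t=\kappa_{c_m}(t)a^m_t$. This process is bounded by one and is known to an observer who knows $\kappa$.

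By conditionally Gaussian Kalman--Bucy filtering \cite[Chapter 12]{LS}, if $v$ is conditionally Gaussian at the start of the episode, it remains so. Its conditional mean $\mu_t$ and covariance $\Sigma_t$ satisfy
\[
\mathrm{d}S_t=g_t\mu_t\dd t+\mathrm{d}\overline W_t,\qquad
\mathrm{d}\mu_t=g_t\Sigma_t\dd\overline W_t,\qquad
\mathrm{d}\Sigma_t=-g_t^2\Sigma_t^2\dd t ,
\]
where $\overline W$ is a Brownian motion in the observation filtration. Observing $Y_m=v\cdot S_1$ conditions $v$ on one linear equation. Induction over the episodes gives
\[
\Sigma_t=(d+\mathcal E_t)^{-1}\mathsf P_m .
\]
Here $\mathcal E_t\le N$ is the integral of $g^2$ over all the time elapsed so far, and $\mathsf P_m$ is the orthogonal projection onto the orthogonal complement of the previous terminal states. Consequently,
\begin{equation}\label{eq:posterior}
1-2N/d\le\tr\Sigma_t\le1,\qquad\bE|\mu_t|^2=\bE|v|^2-\bE\tr\Sigma_t\le2N/d .
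\end{equation}

We compare $\bP$ and $\bQ$ one observation at a time. By Girsanov's theorem, Pinsker's inequality and \eqref{eq:posterior}, the conditional law of the path $S$ given the past is at mean total variation distance at most $(2N/d)^{1/2}$ from Wiener measure.

Given the past and this path, $Y_m$ is Gaussian with mean $\mu_1\cdot S_1$ and variance $S_1^\top\Sigma_1S_1$. It\^o's formula gives
\[
\mu_1\cdot S_1-\int_0^1g_t\dd t=\int_0^1g_t\big(\tr\Sigma_t-1+|\mu_t|^2\big)\dd t+\int_0^1(g_t\Sigma_tS_t+\mu_t)\cdot\mathrm{d}\overline W_t .
\]
We have $|\Sigma_tS_t|\le|S_t|/d$ and $\bE|S_t|^2\le2d+2$. Together with \eqref{eq:posterior}, this bounds the $L^1$ norm of the right-hand side by $C_Nd^{-1/2}$. For the variance,
\[
S_1^\top\Sigma_1S_1=\frac{\big|\mathsf P_mW_1+\mathsf P_mv\int_0^1g_t\dd t\big|^2}{d+\mathcal E_1}.
\]
Given the past, $|\mathsf P_mW_1|^2$ is chi-squared with between $d-N$ and $d$ degrees of freedom. Since $\bE|v|^2=1$, it follows that $\bE|S_1^\top\Sigma_1S_1-1|\le C_Nd^{-1/2}$.

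The total variation distance between $\mathcal N(x,\varsigma)$ and $\mathcal N(x',1)$ is at most an absolute constant times $|x-x'|+|\varsigma-1|$. So the conditional laws of $Y_m$ under $\bP$ and $\bQ$ are at mean distance at most $C_Nd^{-1/2}$. The distance between the two joint laws is at most the sum of the $\bP$-means of the distances between their successive conditional laws. There are $2N$ such terms, and the lemma follows. \qed

\end{document}
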